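# Minimax Sample Complexity in Reward-Free Kernel-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many exploration episodes are needed in a kernel-based Markov decision process (MDP) with horizon $H$ so that an $\epsilon$-optimal policy can then be found for every reward in a given class. For Matérn kernels and small $\epsilon$, we determine this number up to logarithmic factors, jointly in $H$, $\epsilon$ and the entropy exponent of the reward class. The upper bound is online, and the lower bound holds even with a generative model. For general kernels with polynomial eigendecay, we improve the known bounds by a polynomial factor in $H$. Neither result assumes optimistic closure. The guarantees are statistical, and we do not claim computational efficiency.

## 1 INTRODUCTION

Kernel models allow reinforcement learning (RL) with nonlinear dynamics to be analyzed rigorously. In reward-free RL, the learner first explores without seeing a reward and must later plan from the collected data alone. This paper concerns the following question: *How does the number of exploration episodes depend on the accuracy, the horizon and the richness of the rewards to be served?*

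Qiu et al. (2021) obtained guarantees for very smooth kernels. For eigenvalues decaying as $m^{-p}$, put $q_0=2+\frac{2}{p-1}$. Vakili et al. (2024) report $\tilde O((H^3/\epsilon)^{q_0})$ episodes when the eigenvalues also shrink suitably with the domain. Kayal et al. (2025) drop that condition and obtain $\tilde O(H(H^3/\epsilon)^{q_0})$. They assume *optimistic closure*: all optimistic value functions lie in a ball of a second reproducing kernel Hilbert space (RKHS).

For Matérn kernels, Hu and Simchi-Levi (2026) determined the minimax regret for one reward that is observed during learning. Their bounds match for fixed $H$ and lie below the kernel bandit rate. They do not determine the dependence on $H$ or cover reward-free exploration.

Our main result concerns the Matérn kernel of smoothness $\nu$, with state dimension $d_s$, action dimension $d_a$ and $d=d_s+d_a$. For reward classes of metric entropy $O(u^{-\kappa})$ at scale $u$, and $\epsilon$ below an explicit power of $H$, the minimax number of episodes is

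$$
\tilde\Theta\left(\Big(\frac H\epsilon\Big)^{2+\frac{d_1}{\nu}}+\frac1H\Big(\frac{H^2}{\epsilon}\Big)^{2+\frac{2d}{2\nu+d_s}}+\Big(\frac H\epsilon\Big)^{\kappa}\right).\tag{1}
$$

Here $d_1=d_a$ for a fixed initial state, and $d_1=d$ if the guarantee must hold from all initial states. The first two terms are necessary even for one known reward and with a generative model. Online sampling therefore costs only logarithmic factors, and serving a whole class of rewards has an *additive* cost.

For every kernel with polynomial eigendecay, we prove the bound $\tilde O(H(H^2/\epsilon)^{q_0}+H(H/\epsilon)^\kappa)$. For a single reward, this improves Kayal et al. (2025) by $H^{q_0}$ and Vakili et al. (2024) by $H^{q_0-1}$.

Two observations lead to (1). First, the optimal continuation values of *all* bounded rewards have entropy only $O(\log H)$ at the scale of a one-step reward. This makes variance-sensitive confidence intervals uniform over rewards. Second, fine details of a reward have small amplitude, so their expectations can be estimated at a coarse resolution.

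Section 2 gives the setting, Section 3 the algorithm and Section 4 the theorems. Appendix A credits the techniques we use, and Appendices B–E contain the proofs.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Episodic MDP

The MDP has states $\mathcal S$, actions $\mathcal A$, unknown transitions $P_1,\dots,P_H$ and rewards $r_h:\mathcal Z\to[0,1]$, where $\mathcal Z=\mathcal S\times\mathcal A$. We write $V_h^\pi(\cdot\,;r)$ for the value of a Markov policy and $V_h^\star(\cdot\,;r)$ for the optimal value. For bounded $F:\mathcal S\to\mathbb R$, let

$$P_hF(z)=\mathbb E_{s'\sim P_h(\cdot|z)}F(s'),\qquad \mathbb V_hF=P_h(F^2)-(P_hF)^2.$$

As usual, suprema are taken to be measurable and greedy choices to admit measurable selections.

The learner starts each episode at a state of its choice in $\mathcal S_1$, which is either a single state or all of $\mathcal S$. Set $\mathcal Z_1=\mathcal S_1\times\mathcal A$. A policy is *$\epsilon$-optimal* if $V_1^\pi\ge V_1^\star-\epsilon$ on $\mathcal S_1$. Some such convention is necessary, since no online learner can serve initial states that the environment never shows. In $\mathbb E_\pi$, the policy includes its initial state.

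### 2.2 Reward-Free RL Framework

Let $\mathcal R=\prod_h\mathcal R_h$ be a class of rewards, fixed in advance. An algorithm explores for $N$ episodes without rewards and then maps each $r\in\mathcal R$ to a policy. It is *$(\epsilon,\delta)$-correct* if, with probability at least $1-\delta$, the policy is $\epsilon$-optimal simultaneously for all $r\in\mathcal R$. In particular, $r$ may be chosen after seeing the data.

Let $\mathcal E(\mathcal G,u)$ be the logarithm of the $u$-covering number of $\mathcal G$ in the supremum norm.

**Assumption 1.** For some $R,\kappa\ge0$, we have $\mathcal E(\mathcal R_h,u)\le Ru^{-\kappa}$ for all $h$ and $u\in(0,1]$.

Our exploration uses only $R$ and $\kappa$. A single arbitrary reward revealed after exploration is thus covered, with $R=\kappa=0$.

### 2.3 Kernel Ridge Regression

Let $k$ be a known kernel on $\mathcal Z$ with $k(z,z)\le1$, RKHS norm $\|\cdot\|_k$ and features $\phi(z)=k(z,\cdot)$. Write $\mathbf K_n$ for the Gram matrix of $z_1,\dots,z_n$.

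**Assumption 2.** The transitions have densities with respect to a known probability measure $\mu$, and $\|P_h(s'|\cdot)\|_k\le B$ for all $s'$ and $h$.

Consequently $\|P_hF\|_k\le B\|F\|_\infty$. Moreover, for $h\ge2$, the state $s_h$ has density at most $B$ under every policy.

**Assumption 3.** For $u\in(0,1]$, the set $\phi(\mathcal Z)$ has a $u$-net of size at most $(2/u)^C$. For some $p>1$, all $\lambda\ge1$ and all $z_1,\dots,z_n$,
$$\log\det(I+\mathbf K_n/\lambda)\le C(n/\lambda)^{1/p}\log^C(en).$$

The first part follows from the discretization assumption of Kayal et al. (2025). The second is the usual information gain bound for eigenvalues $O(m^{-p})$ and uniformly bounded eigenfunctions (Vakili et al., 2021b).

The *Matérn setting* means that $\mathcal S=[0,1]^{d_s}$ and $\mathcal A=[0,1]^{d_a}$ with $d_s,d_a\ge1$, that $\mu$ is Lebesgue measure, and that $k$ is Matérn with smoothness $\nu>0$. Assumption 3 then holds by Lemma 1.

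Given transitions $(z_i,s_i')_{i\le n}$, kernel ridge regression estimates $P_hF(z)$ by $\sum_i\alpha_i(z)F(s_i')$. Here $\alpha(z)=(\mathbf K_n+\lambda I)^{-1}k_n(z)$ and $k_n(z)=(k(z,z_i))_i$. Its uncertainty satisfies (Vakili et al., 2021a)

$$\sigma_n^2(z):=k(z,z)-k_n(z)^\top\alpha(z)=\Big\|\phi(z)-\sum_i\alpha_i(z)\phi(z_i)\Big\|_k^2+\lambda\|\alpha(z)\|_2^2.\tag{2}$$

The elliptical potential lemma gives

$$\sum_{i\le n}\sigma_{i-1}^2(z_i)\le2\lambda\log\det(I+\mathbf K_n/\lambda)=\tilde O\big(n(\lambda/n)^{2/q_0}\big).\tag{3}$$

Unspecified constants may depend on the kernel, the dimensions, $B$, $R$ and $\kappa$. The notation $\tilde O$ also hides powers of logarithms.

## 3 ALGORITHM DESCRIPTION

The algorithm works with values divided by $H$. Its parameters are $\zeta=1/(40H)$, a per-step tolerance $\eta\le\zeta$, a coefficient $0\le\gamma\le\min\{H\eta,\zeta\}$ and a number of rounds $T$. Define $\mathsf Mg(s)=\min\{1,\max_ag(s,a)\}$ and

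$$\mathcal B=\{f:\|f\|_k\le B,\ 0\le f\le1\},\qquad \mathcal Y=\{(|g_1|-g_2+g_3^2)_+:\|g_i\|_k\le2B\}.$$

Before round $t$, three objects are available at each step $h$. They are constructed in Appendix C.

- A linear estimator $\hat P_{t,h}$ of $P_h$.
- An estimator $\hat G_{t,h}(r,f)$ of the reward's contribution $G_h(r,f)=P_h\big(\mathsf M(r/H+f)-\mathsf Mf\big)$, for $r\in\mathcal R_{h+1}$ and $f\in\mathcal B$. We set $\mathcal R_{H+1}=\{0\}$.
- A width $c_{t,h}:\mathcal Z\to[\eta,\infty)$.

We allow confidence intervals to be violated by amounts that are small under every policy. Let

$$[g]_1=\sup_{\mathcal Z_1}g_+,\qquad [g]_h=B\int\sup_a g_+(s,a)\,\mu(ds)\quad(h\ge2),$$

so that $\mathbb E_\pi g_+(z_h)\le[g]_h$. At a given $(t,h)$, write

$$g\preceq_m g'\quad\text{if}\quad[g-g'-mc_{t,h}]_h\le m\eta.$$

These relations can be added and multiplied by nonnegative scalars, with the same operation on $m$. They remain true when $m$ increases. Also, $g\le g'+m\eta$ implies $g\preceq_m g'$.

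### 3.1 Planning Phase

Given $r$, set $f_{H+1}=r_{H+1}=0$. Find $f_1,\dots,f_H\in\mathcal B$ such that, with $U_h=\mathsf Mf_h$, for all $t\le T$ and $h\le H$,

$$\big|f_h-\hat P_{t,h}U_{h+1}-\hat G_{t,h}(r_{h+1},f_{h+1})\big|\preceq_5\gamma\big(\hat P_{t,h}(U_{h+1}^2)-f_h^2\big).\tag{4}$$

Return the policy that is greedy with respect to $r_h/H+f_h$. If (4) is infeasible, return any policy.

### 3.2 Exploration Phase

In round $t$, consider all sequences $y_h\in\mathcal Y$, $f_h\in\mathcal B$ that satisfy

$$y_h\preceq_{12}0,\qquad(1-\zeta)f_h\preceq_1\hat P_{t,h}W_{h+1}\qquad(h\le H),\tag{5}$$

where $W_h=\mathsf M(y_h+f_h)$ and $W_{H+1}=0$. The zero sequence is feasible. The functions $y_h$ stand for Bellman errors that a future planner might still make.

Choose a feasible sequence and $s\in\mathcal S_1$ maximizing $W_1(s)$ to within $\eta$. Let $\pi_t$ start at $s$ and act greedily with respect to $y_h+f_h$. In the Matérn setting, run $\pi_t$ once and use all its transitions. For general kernels, rerun a dyadic block of recent policies, as specified in Appendix C.

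### 3.3 Computational Complexity

Problems (4) and (5) are nonconvex, and we do not know how to solve them efficiently. The value iteration of Kayal et al. (2025) is preferable in this respect.

## 4 ANALYSIS OF THE SAMPLE COMPLEXITY

In the Matérn setting, define

$$q_1=2+\frac{d_1}\nu,\quad q_2=2+\frac{2d}{2\nu+d_s},\quad\chi=\min\Big\{\frac12,\frac{2\min(\nu,1)}{2\nu+d_s}\Big\},\quad\omega=\frac{2\nu\chi}{2\nu+d}.$$

### 4.1 Confidence Intervals

Let
$$\mathcal W=\{\mathsf M(y+f):y\in\mathcal Y,\ f\in\mathcal B\},\qquad\mathcal F=\{W-W',\,W^2:W,W'\in\mathcal W\}.$$
Put $f_h^r=P_hV_{h+1}^\star(\cdot\,;r)/H$. Let $\mathcal U_h$ consist of the functions $\mathsf Mf_h^r$, as $r$ ranges over *all* $[0,1]$-valued rewards, and let $\mathcal U_{H+1}=\{0\}$. Then $\mathcal U_h\subset\mathcal W\subset\mathcal F$.

**Theorem 1 (Confidence bounds).** *Let Assumptions 1–3 hold and let $0<\eta\le\zeta$. One can choose $T$, $\gamma$ and the estimators so that, for any adaptively chosen $\pi_1,\dots,\pi_T$, the following hold with probability at least $1-\delta$:*

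- **(E1)** $|\hat P_{t,h}F-P_hF|\preceq_1\zeta P_h|F|$ *for all $t,h$ and $F\in\mathcal F$.*
- **(E2)** $|\hat P_{t,h}U-P_hU|\preceq_1\gamma\mathbb V_hU$ *for all $t,h$ and $U\in\mathcal U_{h+1}$.*
- **(E3)** $|\hat G_{t,h}(r,f)-G_h(r,f)|\preceq_10$ *for all $t,h$, $r\in\mathcal R_{h+1}$ and $f\in\mathcal B$.*
- **(E4)** $\frac1T\sum_{t,h}\mathbb E_{\pi_t}\min\{1,c_{t,h}(z_h)\}=\tilde O(H\eta)$.

*The number of episodes is $\tilde O(H\eta^{-q_0}+H(H\eta)^{-\kappa})$. In the Matérn setting, it is*
$$\tilde O\big((H\eta)^{-q_1}+\eta^{-q_2}/L+(H\eta)^{-\kappa}\big),\qquad L=\min\{H,(\zeta/\eta)^\omega\}.$$

**Proof sketch.** We expand the reward along successively finer nets and estimate each increment with its own amount of smoothing. The remaining targets lie in $\mathcal F$, whose entropy integral is finite, so chaining replaces optimistic closure. In the Matérn setting, local regression uses only samples of nearly equal variance. Together with the small entropy of $\mathcal U_h$, this saves the factor $L$. The full proof is in Appendix C.

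### 4.2 Sample Complexities

**Theorem 2 (General kernels).** *Under Assumptions 1–3, for every $\epsilon\in(0,H]$ and $\delta\in(0,1)$, the algorithm with a suitable $\eta$ is $(\epsilon,\delta)$-correct and uses*
$$N=\tilde O\big(H(H^2/\epsilon)^{q_0}+H(H/\epsilon)^\kappa\big)$$
*episodes.*

**Theorem 3 (Matérn kernels).** *In the Matérn setting, under Assumptions 1 and 2, the same holds with*
$$N=\tilde O\left(\Big(\frac H\epsilon\Big)^{q_1}+\frac{(H^2/\epsilon)^{q_2}}{\min\{H,(H/\epsilon)^\omega\}}+\Big(\frac H\epsilon\Big)^\kappa\right).$$

For the lower bound, fix $\kappa>0$. Let each $\mathcal R_h$ consist of the $[0,1]$-valued functions of the state in a Hölder ball of order $d_s/\kappa$ and sufficiently large constant radius. This class satisfies Assumption 1 (Kolmogorov and Tikhomirov, 1959).

**Theorem 4 (Lower bound).** *In the Matérn setting with this reward class, there are constants $B_0,c_0>0$ such that the following holds for $B\ge B_0$, $H\ge8$ and $\epsilon\le c_0H$. Suppose an algorithm makes at most $N$ adaptive generative-model queries at each step and is $(\epsilon,1/4)$-correct on every MDP satisfying Assumption 2. Then*
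$$N\ge c_0\big((H/\epsilon)^{q_1}+H^{-1}(H^2/\epsilon)^{q_2}+(H/\epsilon)^\kappa\big).$$
*The first two terms are necessary already for one known reward.*

**Remark 1.** A generative model can simulate an episode with one query per step. Theorems 3 and 4 therefore prove (1) when, in addition, $\epsilon\le H^{1-1/\omega}$. For larger $\epsilon$, they differ by at most $\tilde O(H)$. Taking $\mathcal S_1=\mathcal S$ gives $q_1=q_0$, so the exponent of $1/\epsilon$ in Theorem 2 cannot be improved for general kernels.

**Remark 2.** Take $d_s=d_a=1$, $\nu=3/2$ and a fixed initial state. The bound of Kayal et al. (2025) is $\tilde O(H^{11}\epsilon^{-10/3})$. For $\epsilon\le H^{-7/3}$, ours is $\tilde O(H^5\epsilon^{-3})$. It is optimal, and it holds for all $1$-Lipschitz rewards simultaneously.

## 5 CONCLUSION

For Matérn kernels, the cost of reward-free exploration is the sum of three terms: learning the first step, learning the later transitions, and resolving the reward class. Three questions remain open: the sharp dependence on $H$ for coarse accuracies, the same dependence for general kernels, and whether an efficient algorithm attains (1).

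## A Related Work

### A.1 Comparison to the Existing Work

The table counts episodes for one reward and a fixed initial state, omitting logarithms.

| Work | Setting | Episodes |
|---|---|---|
| Vakili et al. (2024) | Reward-free, eigenvalues scale with the domain | $(H^3/\epsilon)^{q_0}$ |
| Kayal et al. (2025) | Reward-free, optimistic closure | $H(H^3/\epsilon)^{q_0}$ |
| Hu and Simchi-Levi (2026), converted from regret | Sobolev kernels, observed RKHS reward | $\mathrm{poly}(H)\,\epsilon^{-\max(q_1,q_2)}$ |
| **Theorem 2** | Reward-free, general kernels | $H(H^2/\epsilon)^{q_0}$ |
| **Theorems 3 and 4** | Reward-free, Matérn, small $\epsilon$ | $(H/\epsilon)^{q_1}+H^{-1}(H^2/\epsilon)^{q_2}$ |

The exponents $2+d_a/\nu$ and $q_2$ are due, in regret form, to Hu and Simchi-Levi (2026). So is the mechanism behind them: treat the first step separately, and combine local polynomial regression with bounded state densities and the shared Sobolev norm. They also use a version space of RKHS functions. What is new in the Matérn setting is the reward-free guarantee, the sharp powers of $H$ and the additive reward-class term.

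### A.2 Literature Review

In tabular MDPs, serving all rewards costs an extra factor $|\mathcal S|$ (Jin et al., 2020). The optimal horizon dependence there is due to Ménard et al. (2021) and, for a limited number of rewards, Li et al. (2023).

We borrow the following ideas.

- Global optimism follows Zanette et al. (2020), and its use without rewards follows Chen et al. (2022).
- Widths that are quadratic in the uncertainty follow Ménard et al. (2021). The total variance argument goes back to Azar et al. (2013).
- Down-weighting samples of high leverage follows Zhou and Gu (2022).
- Keeping one independent transition per episode follows Kayal et al. (2025). We combine it with dyadic rebuilding (Bentley and Saxe, 1980) and the coverability potential (Xie et al., 2023).
- Lemma 3 adapts the smoothing argument for exponential attractors (Efendiev et al., 2000).
- Regularizing different output scales differently appears in multilevel operator learning (Jin et al., 2023).
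- The first two lower bounds combine bumps as in Scarlett et al. (2017) and Hu and Simchi-Levi (2026) with an escape probability of order $1/H$, as in Zhou et al. (2021).

## B Auxiliary Lemmas

**Lemma 1.** *In the Matérn setting, partition $\mathcal Z$ into cubes $Q$ of side $b$. Let $e_Q(f)$ be the uniform distance on $Q$ from $f$ to the polynomials of degree less than $\nu+d/2$. Then:*

1. *$\sum_Qe_Q(f)^2\le Cb^{2\nu}\|f\|_k^2$.*
2. *$\|\phi(z)-\phi(z')\|_k\le Cb^{\min(\nu,1)}\sqrt{\log(e/b)}$ for $z,z'$ in the same cube.*
3. *Assumption 3 holds with $p=1+2\nu/d$.*

*Proof.* The RKHS is the restriction of the Sobolev space $W^{\nu+d/2,2}(\mathbb R^d)$, with an equivalent norm. On the unit cube, the Sobolev distance to these polynomials is at most a constant times the top-order seminorm, also for fractional order (Dupont and Scott, 1980). Sobolev embedding and scaling give $e_Q(f)\le Cb^\nu|f|_{W^{\nu+d/2,2}(Q)}$. Squared seminorms are superadditive over disjoint cubes, which proves the first claim.

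By the spectral representation of $k$, the squared distance in the second claim is at most
$$C\int\min\{1,b^2|w|^2\}(1+|w|^2)^{-\nu-d/2}\,dw.$$
This gives the second claim, and hence the nets required in Assumption 3.

Finally, place in each cube a scaled copy of a fixed unisolvent set for the polynomials. By the first claim, any $f$ vanishing at these points has $\|f\|_\infty\le Cb^\nu\|f\|_k$. Every $\phi(z)$ is therefore within $Cb^\nu$ of a subspace of dimension at most $Cb^{-d}$. Splitting the features along this subspace gives
$$\log\det(I+\mathbf K_n/\lambda)\le Cb^{-d}\log(1+n)+Cb^{2\nu}n/\lambda.$$
For $n\ge\lambda$, take $b\asymp(\lambda/n)^{1/(2\nu+d)}$. For $n<\lambda$, use the trace bound $n/\lambda$. ∎

**Lemma 2.** *Under Assumption 3, there is $\kappa_0\in(0,2)$ such that the RKHS unit ball and $\mathcal F$ have entropy at most $Cu^{-\kappa_0}$ for $u\le1$. In the Matérn setting, we may and do take $\kappa_0=2d/(2\nu+d)$.*

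*Proof.* The class $\mathcal F$ is built from a fixed number of RKHS balls by maps that are Lipschitz in the supremum norm. It therefore suffices to treat the unit ball. The Matérn statement is the entropy bound for Sobolev balls of Birman and Solomjak (1967).

In general, select $m=\lceil1/u\rceil$ points successively by maximal uncertainty, with $\lambda=1$. By (2) and (3), every $\phi(z)$ has squared distance $\tilde O(m^{1/p-1})$ from the span of their features. The component of the unit ball in this span has entropy $\tilde O(m)$.

For the orthogonal component we use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). It states that, for vectors $\psi_1,\dots,\psi_n$ of norm at most $D$, the unit ball has $u$-entropy at most $CD^2u^{-2}\log(2n)$ in the seminorm $\max_i|\langle\psi_i,\cdot\rangle|$. Apply it to the orthogonal components of a $u$-net of $\phi(\mathcal Z)$. The total entropy at scale $O(u)$ is $\tilde O(m+m^{1/p-1}u^{-2})=\tilde O(u^{-1-1/p})$. Any $\kappa_0\in(1+1/p,2)$ works. ∎

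**Lemma 3 (Entropy over all rewards).** *For $u\le1/H$, we have $\mathcal E(\mathcal U_h,u)\le C\log(2H)\,(Hu)^{-\kappa_0}$.*

*Proof.* Since $f_H^r=0$, assume $h<H$. For any two rewards, the Bellman equation and Assumption 2 give

$$\|f_j^r-f_j^{r'}\|_k\le B\big(\|f_{j+1}^r-f_{j+1}^{r'}\|_\infty+1/H\big).\tag{6}$$

Let $N_0$ be the $1/(4B)$-covering number of the RKHS unit ball in the supremum norm. It is a constant.

Suppose the functions $f_{j+1}^r$ have uniform diameter at most $D$ on some group of rewards. By (6), the corresponding $f_j^r$ lie in an RKHS ball of radius $B(D+1/H)$. The group thus splits into $N_0$ subgroups, on each of which the $f_j^r$ have uniform diameter at most $(D+1/H)/2$.

Let $n=\lceil\log_2H\rceil$, and start with all rewards at step $\min\{h+1+n,H\}$. The diameter there is at most $1$, and it is $0$ if that step is $H$. Splitting backwards gives at most $N_0^n$ groups, each of diameter at most $2/H$ at step $h+1$. By (6), the $f_h^r$ of each group lie in an RKHS ball of radius $3B/H$. Cover these balls by Lemma 2, and use that $\mathsf M$ is $1$-Lipschitz. ∎

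**Lemma 4.** *Let $(z_i,\alpha_i)_{i\le n}$ be predictable, and let $s_i'$ have conditional law $P_h(\cdot|z_i)$. Suppose that $\sum_i\alpha_i^2\le1$, $|\alpha_i|\le\tau$, and $\alpha_i=0$ unless $z_i$ lies in a fixed set $Q$. Let $\mathcal G$ be a fixed class of $[-1,1]$-valued functions with $\mathcal E(\mathcal G,u)\le C\lambda(u_0/u)^{\kappa_0}$ for $u\le u_0$, where $u_0\le1\le\lambda$. Put $\varepsilon_i(F)=F(s_i')-P_hF(z_i)$. With probability at least $1-\delta$, all $F\in\mathcal G$ satisfy*

$$\Big|\sum_i\alpha_i\varepsilon_i(F)\Big|\le C\log\frac e\delta\cdot\min\Big\{\sqrt\lambda,\ \sqrt{\lambda\big(\sup\nolimits_Q\mathbb V_hF+u_0^2\big)}+\lambda\tau\Big\}.$$

*Proof.* Let $F_j$ approximate $F$ in a minimal $[-1,1]$-valued net at scale $u_j=2^{-j}u_0$. By Azuma's inequality and a union bound, every increment $F_j-F_{j-1}$ contributes at most
$$Cu_j\sqrt{\lambda2^{j\kappa_0}+j+\log(e/\delta)}.$$
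Since $\kappa_0<2$, these bounds sum to at most $Cu_0\sqrt{\lambda\log(e/\delta)}$.

For $F_0$, take a union bound over at most $e^{C\lambda}$ functions. Azuma's inequality gives the first term of the minimum. Freedman's inequality gives the second, because the martingale increments are at most $2\tau$ and the predictable variance is at most $\sup_Q\mathbb V_hF_0\le2\sup_Q\mathbb V_hF+2u_0^2$. ∎

We also use a standard consequence of Freedman's inequality. For adapted $X_i\in[0,1]$, with probability at least $1-\delta$,

$$\sum_i\mathbb E[X_i\mid\text{past}]\le2\sum_iX_i+C\log(e/\delta).\tag{7}$$

## C Proof of Theorem 1

Let $\iota=\log(eH/(\eta\delta))$ and $\beta=C\iota^2$, with $C$ sufficiently large. We invoke Lemma 4 and (7) only $\mathrm{poly}(H/\eta)$ times, and divide $\delta$ evenly among these uses.

**Step 1: Decomposing the reward.** Let $J=\lceil\log_2(1/(H\eta))\rceil$. For $r\in\mathcal R_{h+1}$, let $r^j$ be a nearest point in a fixed minimal $[0,1]$-valued $2^{-j}$-net, and let $r^0=0$. For $1\le j\le J$, put

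$$\varrho_j=\frac{3\cdot2^{-j}}H,\qquad F_j=\frac{\mathsf M(r^j/H+f)-\mathsf M(r^{j-1}/H+f)}{\varrho_j}.$$

Then $|F_j|\le1$ and $|G_h(r,f)-\sum_j\varrho_jP_hF_j|\le\eta$. Let $\mathcal F_j$ be the class of all such $F_j$. Counting the pairs $(r^j,r^{j-1})$ and covering $f$ by Lemma 2 gives, for $u\le1$,
$$\mathcal E(\mathcal F_j,u)\le C\lambda_ju^{-\kappa_0},\qquad\lambda_j=2^{j\kappa}+\varrho_j^{-\kappa_0}.$$
Set $\eta_j=\eta/(J\varrho_j)\le1$. Since $2^j\le2/(H\eta)$, for any fixed $q\ge2$,

$$\max_{1\le j\le J}\lambda_j\eta_j^{-q}=\tilde O\big((H\eta)^{-\max(q,\kappa)}+H^{\kappa_0-q}\eta^{-q}\big).\tag{8}$$

Also set $\mathcal F_0=\mathcal F$, $\lambda_0=1$ and $\eta_0=\eta$. For each level $0\le j\le J$, we will build linear estimators and widths such that

$$\big[|\hat P^{(j)}_{t,h}F-P_hF|-c^{(j)}_{t,h}\big]_h\le\eta_j\qquad\text{for all }F\in\mathcal F_j,\tag{9}$$

$$\frac1T\sum_t\mathbb E_{\pi_t}\min\{1,c^{(j)}_{t,h}(z_h)\}=\begin{cases}\tilde O(H\eta_j),&h=1,\\ \tilde O(\eta_j),&h\ge2.\end{cases}\tag{10}$$

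Given these, let $\Pi$ denote clipping to $[-1,1]$, and define

$$\hat P=\hat P^{(0)},\qquad\hat G(r,f)=\sum_{j\ge1}\varrho_j\Pi\big(\hat P^{(j)}F_j\big),\qquad c=\eta+c^{(0)}+\sum_{j\ge1}\varrho_j\min\{2,c^{(j)}\}.$$

Level $0$ of (9) implies (E1) and (E2). Because $\sum_{j\ge1}\varrho_j\eta_j=\eta$, the other levels imply (E3), and (10) implies (E4). For level $0$ in the Matérn setting with $h\ge2$, we prove (E1) and (E2) directly in place of (9).

**Step 2: The first step of the episode.** Suppose that, conditionally on $n\le n'$ design points, the next states are independent with laws $P_h(\cdot|z_i)$. We claim that kernel ridge regression with $\lambda=\lambda_j$ satisfies

$$|\hat PF(z)-P_hF(z)|\le\beta\big(\sigma_n(z)+1/n'\big)\qquad\text{for all }z\text{ and }F\in\mathcal F_j.\tag{11}$$

By (2), the bias is at most $B\sigma_n(z)$. At each point of an $(n')^{-2}$-net of $\phi(\mathcal Z)$, Lemma 4 with normalized weights and $u_0=1$ bounds the noise by $C\iota\sqrt\lambda\|\alpha(z)\|_2\le C\iota\sigma_n(z)$. The claim extends to all $z$ because $\|\alpha(z)-\alpha(z')\|_2\le\|\phi(z)-\phi(z')\|_k/\sqrt\lambda$.

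Let $q=q_0$ in general and $q=q_1$ in the Matérn setting. Before round $1$, for each level, query $n=\lceil\lambda_j(H\eta_j)^{-q}\rceil$ points of $\mathcal Z_1$, chosen successively by maximal uncertainty. This design is deterministic. By (3) and monotonicity of $\sigma_n$,
$$\sup_{\mathcal Z_1}\sigma_n=\tilde O\big((\lambda_j/n)^{1/q}\big)=\tilde O(H\eta_j).$$
In the Matérn setting we used that $k$ restricted to $\mathcal Z_1$ is Matérn in dimension $d_1$. Taking the right side of (11) with $n'=n$ as the width proves (9) and (10) for $h=1$. By (8), this takes $\tilde O((H\eta)^{-\max(q,\kappa)})$ episodes.

**Step 3: Later steps for general kernels.** Fix $h\ge2$ and a level $j$. After choosing $\pi_t$, form the block of indices $I_t=(t-2^m,t]$, where $2^m$ is the largest power of two dividing $t$. Start an empty dataset for this block. For each $i\in I_t$:

1. Run $\pi_i$ in a new episode until it reaches $s_h$.
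2. Take the action maximizing the block's current uncertainty, computed with $\lambda=\lambda_j$.
3. Record only this transition.

The design of a block never uses that block's next states. Hence (11) holds for every block, with $n'=T$.

Let $\sigma_I$ be the final uncertainty of block $I$, and let $\bar\sigma_I(s)=\max_a\sigma_I(s,a)$. In round $t$, predict at $z$ using the block with smallest $\sigma_I(z)$ among the empty block and $I_1,\dots,I_{t-1}$. With the corresponding width from (11), condition (9) holds. This width is at most $\beta(m_t(s)+1/T)$, where $m_t=\min_I\bar\sigma_I\le1$ and the minimum is over the same blocks.

Let $\rho_i\le B$ be the density of $s_h$ under $\pi_i$, and put $w=(\lambda_j/T)^{1/q_0}$, so that $Tw^2\ge1$. Uncertainty decreases within a block, so (3) and (7) give
$$\sum_{i\in I}\int\rho_i\bar\sigma_I^2\,d\mu=\tilde O(Tw^2).$$
The set $\{1,\dots,t-1\}$ is a disjoint union of at most $1+\log_2T$ available blocks. With $n_t=B+\sum_{i<t}\rho_i$, it follows that $\int n_tm_t^2\,d\mu=\tilde O(Tw^2)$. Pointwise, $\sum_t\rho_t^2/n_t\le2B\log(1+T)$. By Cauchy–Schwarz,

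$$\sum_t\int\rho_tm_t\,d\mu\le\Big(\sum_t\int n_tm_t^2\,d\mu\Big)^{1/2}\Big(\int\sum_t\frac{\rho_t^2}{n_t}\,d\mu\Big)^{1/2}=\tilde O(Tw).$$

Thus (10) holds for $T=\lceil\max_{j\ge0}\lambda_j\eta_j^{-q_0}\rceil$. The block sizes sum to at most $T(1+\log_2T)$, so all steps and levels together use $\tilde O(HT)$ episodes. With (8), this proves the theorem for general kernels.

**Step 4: Local regression for Matérn kernels.** Each $\pi_t$ is now run once, and all steps and levels share these episodes. Fix $h\ge2$ and a level $j$, and write $(z_t,s_t')$ for the transition at step $h$ in round $t$.

Partition $\mathcal Z$ into cubes of side $b\asymp\eta_j^{2/(2\nu+d_s)}$, with a sufficiently small constant. There are $O(\eta_j^{2-q_2})$ cubes. On each cube, let $x(z)$ list the monomials of degree less than $\nu+d/2$ in coordinates rescaled to the unit cube, multiplied by a constant so that $\|x(z)\|_2\le1$. The dimension of $x$ is a constant.

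Let $\tau\le1$ be a parameter and $x_i=x(z_i)$. For $z\in Q$, let the sums below run over the $n_t(Q)$ indices $i<t$ with $z_i\in Q$, and define

$$\Lambda_t=\frac IH+\sum w_ix_ix_i^\top,\qquad\ell_t(z)=\|x(z)\|_{\Lambda_t^{-1}},\qquad w_i=\min\Big\{1,\frac{\tau^2}{\ell_i(z_i)^2}\Big\},$$

$$\hat P^{(j)}_{t,h}F(z)=x(z)^\top\Lambda_t^{-1}\sum w_ix_iF(s_i'),\qquad S_t(F)=\sum w_ix_i\varepsilon_i(F).$$

Let $|F|\le1$ and $e_Q=e_Q(P_hF)$. The best approximating polynomial is bounded by $2$ on $Q$, so its coefficient vector has norm at most $C$. Separating approximation error, regularization bias and noise gives

$$
\begin{aligned}
|\hat P^{(j)}_{t,h}F-P_hF|&\le e_Q(1+\sqrt{n_t}\,\ell_t)+\ell_t\big(C/\sqrt H+\|S_t(F)\|_{\Lambda_t^{-1}}\big)\\
&\le e_Q^2/\eta_j+\eta_j(1+n_t\ell_t^2)+\ell_t\big(C/\sqrt H+\|S_t(F)\|_{\Lambda_t^{-1}}\big).
\end{aligned}\tag{12}
$$

View $e_Q$ as a piecewise constant function on $\mathcal Z$. Lemma 1 and the choice of $b$ give

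$$[e_Q^2/\eta_j]_h\le Bb^{d_s}\sum_Qe_Q^2/\eta_j\le CB^3b^{2\nu+d_s}/\eta_j\le\eta_j.\tag{13}$$

For a parameter $\Theta\ge\tau^{-2}$, we use the width $c^{(j)}_{t,h}=2\eta_j+(\Theta+\eta_jn_t)\ell_t^2$. It satisfies
$$\min\{1,c^{(j)}_{t,h}\}\le2\eta_j+(\Theta+\eta_jn_t)\min\{\tau^2,\ell_t^2\}.$$
At the observed points, $\min\{\tau^2,\ell_t^2\}=w_t\ell_t^2$. By the elliptical potential lemma, these quantities sum to at most $C\iota$ in each cube. Using $\sum_Qn_{T+1}(Q)=T$ and (7), we obtain

$$\frac1T\sum_t\mathbb E_{\pi_t}\min\{1,c^{(j)}_{t,h}(z_h)\}=\tilde O\big(\eta_j+\Theta\eta_j^{2-q_2}/T\big).\tag{14}$$

**Step 5: The noise under adaptive sampling.** We show that $\|S_t(F)\|_{\Lambda_t^{-1}}$ obeys the bound of Lemma 4, with $C\iota$ as the leading factor.

Fix a net of the Euclidean ball of radius $\sqrt H$ with mesh $1/(4\sqrt{T+1})$. It has polynomial size. For each net point $\theta$, cube $Q$ and round $t$, apply Lemma 4 to
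$$\alpha_i=w_i\,\theta^\top x_i\,\mathbf 1\{z_i\in Q\},\qquad i<t.$$
Set these weights to zero from the first index at which $\sum\alpha_i^2\le1$ or $|\alpha_i|\le\tau$ would fail. They remain predictable.

Given $S=S_t(F)\ne0$, take the net point $\theta$ nearest to $\Lambda_t^{-1}S/(2\|S\|_{\Lambda_t^{-1}})$. The eigenvalues of $\Lambda_t$ lie in $[1/H,T+1]$, so $\|\theta\|_{\Lambda_t}\le1$ and $\theta^\top S\ge\|S\|_{\Lambda_t^{-1}}/4$. For this $\theta$ no stopping occurs, because $\sum\alpha_i^2\le\|\theta\|_{\Lambda_t}^2\le1$ and $|\alpha_i|\le w_i\ell_i(z_i)\le\tau$. This proves the claim.

**Step 6: Levels $j\ge1$.** Take $\tau=1$ and $\Theta=\beta^2\lambda_j/\eta_j$. By Step 5, the last term of (12) is at most $\beta\sqrt{\lambda_j}\,\ell_t\le\eta_j+\Theta\ell_t^2$. With (13), this proves (9). By (14), condition (10) holds once $T\ge\lambda_j\eta_j^{-q_2}$.

**Step 7: Level $0$.** Take

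$$u_0=L^{-1/(2-\kappa_0)},\qquad A=u_0^{-\kappa_0},\qquad\tau=\frac1{A\sqrt L},\qquad\gamma=L\eta,\qquad\Theta=\frac{\beta^2}\gamma.$$

Then $Au_0^2=1/L$ and $AL=L^{(2\nu+d)/(2\nu)}\le(\zeta/\eta)^\chi$. Since $\chi\le1/2$ and $1\le L\le H$,
$$\gamma\le\gamma A\le\zeta,\qquad\gamma\le H\eta,\qquad\tau^{-2}\le1/\gamma\le\Theta.$$
By Lemma 1, for $|F|\le1$, both $P_h|F|$ and $\mathbb V_hF$ oscillate on a cube by at most $C\sqrt\iota\,\eta^\chi\le C\sqrt\iota/(AL)$.

Apply Step 5 to $\mathcal F$ with $\lambda=A$ and scale $u_0$, using $\mathbb V_hF\le P_h|F|$. Apply it also to $\mathcal U_{h+1}$ with $\lambda=C\log(2H)$ and scale $1/H$, as Lemma 3 permits. In both cases, the last term of (12) at $z$ is at most

$$\beta\ell_t\sqrt{v(z)+1/L}\le\gamma v(z)+\eta+\Theta\ell_t^2,$$

where $v=AP_h|F|$ in the first case and $v=\mathbb V_hU$ in the second. Together with (13) and $\gamma A\le\zeta$, this proves (E1) and (E2). By (14), condition (10) holds once $T\ge\eta^{-q_2}/L$.

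Finally, $q_2-\kappa_0\ge2$. By (8), Steps 6 and 7 therefore require only $T=\tilde O(\eta^{-q_2}/L+(H\eta)^{-\kappa})$. Adding the episodes of Step 2 completes the proof. ∎

## D Proof of Theorems 2 and 3

Work on the event of Theorem 1, and fix any $r\in\mathcal R$. The rest of the argument is deterministic. Write $v_h^\star=V_h^\star/H$ and $U_h^\star=\mathsf Mf_h^r$, so that $0\le v_h^\star-U_h^\star\le1/H$. We drop the indices $(t,h)$ when they are clear. Since $\gamma\le1/40$ and $\gamma\zeta\le\eta/40$, (E1) implies

$$\gamma|\hat P(W^2)-P(W^2)|\preceq_10\qquad(W\in\mathcal W).\tag{15}$$

**Step 1: The planning problem is feasible.** Take $f_h=f_h^r$. By (E2) and (E3), the left side of (4) is $\preceq_2\gamma\mathbb VU_{h+1}^\star$. Because $|f_h^r-PU_{h+1}^\star|\le1/H$,
$$\gamma\mathbb VU_{h+1}^\star\le\gamma\big(P((U_{h+1}^\star)^2)-(f_h^r)^2\big)+2\eta.$$
Now (15) gives (4).

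**Step 2: Bellman errors of a feasible solution.** Let $f$ be any solution of (4). Define
$$v_h=\mathsf M(r_h/H+f_h),\qquad e_h=f_h-P_hv_{h+1},\qquad\Delta_h=U_h-U_h^\star.$$
Use (4), (E3) and (15), together with (E2) for $U_{h+1}^\star$ and (E1) for $\Delta_{h+1}$. By linearity of $\hat P$,

$$|e_h|\preceq_9\gamma\big(P(U_{h+1}^2)-f_h^2\big)+\gamma\mathbb VU_{h+1}^\star+\zeta P|\Delta_{h+1}|.$$

Since $|f_h-PU_{h+1}^\star|\le|e_h|+P|\Delta_{h+1}|+1/H$,

$$P(U_{h+1}^2)-f_h^2\le\mathbb VU_{h+1}^\star+4P|\Delta_{h+1}|+2|e_h|+2/H.$$

Substitute this, move $2\gamma|e_h|$ to the left and divide by $1-2\gamma\ge0.95$. For every round $t$, we get

$$|e_h|\preceq_{12}g_h,\qquad g_h:=3\gamma\mathbb V_hU_{h+1}^\star+6\zeta P_h|\Delta_{h+1}|.$$

Thus $y_h:=(|e_h|-g_h)_+$ satisfies $y_h\preceq_{12}0$ in every round. It belongs to $\mathcal Y$, as the three functions
$$e_h,\qquad3\gamma P_h((U_{h+1}^\star)^2)+6\zeta P_h|\Delta_{h+1}|,\qquad\sqrt{3\gamma}\,P_hU_{h+1}^\star$$
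have RKHS norm at most $2B$.

**Step 3: Exploration controls these errors.** Define $D'_{H+1}=0$ and $D'_h=\mathsf M(y_h+P_hD'_{h+1})$. By Step 2 and (E1), the sequence $(y_h,P_hD'_{h+1})_h$ satisfies (5) in every round. Let $(y^t,f^t,W^t,s^t)$ be the choice made in round $t$. Then
$$\sup_{\mathcal S_1}D'_1\le W_1^t(s^t)+\eta.$$
By (5) and (E1), $(1-\zeta)f_h^t\preceq_2(1+\zeta)P_hW_{h+1}^t$. Hence $y_h^t+f_h^t\preceq_{15}(1+3\zeta)P_hW_{h+1}^t$. Since $\pi_t$ is greedy and $W_h^t\le1$,

$$\mathbb E_{\pi_t}W_h^t(s_h)\le(1+3\zeta)\,\mathbb E_{\pi_t}W_{h+1}^t(s_{h+1})+15\,\mathbb E_{\pi_t}\min\{1,c_{t,h}(z_h)\}+15\eta.$$

Iterate over $h$, using $(1+3\zeta)^H\le2$, and average over $t$. By (E4), $\sup_{\mathcal S_1}D'_1=\tilde O(H\eta)$.

**Step 4: Total variance.** For every action, $P_hv_{h+1}^\star(s,a)\le v_h^\star(s)\le1$. Therefore
$$\mathbb V_hv_{h+1}^\star(s,a)\le P_h\big((1-v_{h+1}^\star)^2\big)(s,a)-(1-v_h^\star(s))^2.$$
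Under any policy, the expectations of the right side telescope to at most $1$. Also $\mathbb V_hU_{h+1}^\star\le2\mathbb V_hv_{h+1}^\star+H^{-2}$. Hence $\mathbb E_\pi\sum_h\mathbb V_hU_{h+1}^\star(z_h)\le3$ for every $\pi$.

**Step 5: The suboptimality gap.** Define $D_{H+1}=0$, $D_h=\mathsf M(|e_h|+P_hD_{h+1})$ and $X=\sup_{\mathcal S_1}D_1$. Let $\hat\pi$ be the returned policy. Backward induction on the Bellman equations gives

$$|v_h-v_h^\star|\le D_h,\qquad|\Delta_h|\le D_h,\qquad|v_h-V_h^{\hat\pi}/H|\le D_h.$$

Since $D_h(s)\ge P_hD_{h+1}(s,a)$ for every action, $\mathbb E_\pi D_h(s_h)\le X$ for all $\pi$ and $h$. Moreover, $|e_h|\le y_h+g_h$, so by induction $D_h$ is at most $D'_h$ plus the optimal value of the reward $g$. Consequently,

$$X\le\sup_{\mathcal S_1}D'_1+\sup_\pi\mathbb E_\pi\sum_hg_h(z_h)\le\tilde O(H\eta)+9\gamma+6\zeta HX.$$

As $6\zeta H=0.15$ and $\gamma\le H\eta$, we get $X=\tilde O(H\eta)$. Thus $V_1^\star-V_1^{\hat\pi}\le2HX=\tilde O(H^2\eta)$ on $\mathcal S_1$.

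Choose $\eta=\epsilon/\big(CH^2\log^C(eH/(\epsilon\delta))\big)$, with $C$ large enough that the gap is at most $\epsilon$ and $\eta\le\zeta$. The episode counts in Theorem 1 give Theorems 2 and 3. ∎

## E Proof of Theorem 4

We prove each term separately, since their maximum is at least a third of their sum. In this appendix, $c$ denotes a small positive constant.

**Step 1: A family with one known reward.** Let $\mathcal S^0=[0,1/3]^{d_s}$ and $\mathcal S^+=[2/3,1]^{d_s}$. Fix a smooth $\rho:\mathcal S\to[0,1]$ equal to $0$ on $\mathcal S^0$ and $1$ on $\mathcal S^+$. Let $r_h(s,a)=\rho(s)$ and

$$P_h(\cdot|z)=(1-g_h(z))\,\mathrm{Unif}(\mathcal S^0)+g_h(z)\,\mathrm{Unif}(\mathcal S^+).$$

The baseline is $g_1=1/2$ and $g_h=\rho+(1-\rho)/H$ for $h\ge2$.

We perturb it by bumps. Fix $\varphi\in C_c^\infty((-\frac12,\frac12)^d)$ with values in $[0,1]$, equal to $1$ on $[-\frac14,\frac14]^d$. A bump centered at $z_0$ is $\Delta\varphi((z-z_0)/b)$. A sum of $n$ disjoint bumps has squared Sobolev norm at most $Cn\Delta^2b^{d-2m}$ at each integer order $m$. By interpolation, its squared RKHS norm is at most $Cn\Delta^2b^{-2\nu}$. Assumption 2 therefore holds with a constant $B_0$ whenever $n\Delta^2\le b^{2\nu}$.

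All our perturbations keep $g_h\le2/H$ on $\mathcal S^0\times\mathcal A$ and $g_h=1$ on $\mathcal S^+\times\mathcal A$ for $h\ge2$. From step $2$ on, a trajectory in $\mathcal S^0$ stays there until the end with probability at least $(1-2/H)^H\ge1/10$. So for $h\le H/2$, the mean of $V_{h+1}^\star$ on $\mathcal S^+$ exceeds its mean on $\mathcal S^0$ by at least $H/20$. The performance difference identity gives

$$V_1^\star(s)-V_1^\pi(s)\ge\frac H{20}\sum_{h\le H/2}\mathbb E_\pi\Big[\max_ag_h(s_h,a)-g_h(z_h)\Big].\tag{16}$$

Let $1/b\ge9$ be a multiple of $3$. Divide $\mathcal A$ into $m=b^{-d_a}$ cubes $\mathcal A_l$.

**Step 2: The later transitions.** Divide $\mathcal S^0$ into $n=(3b)^{-d_s}$ cubes, and take $\Delta=b^{\nu+d_s/2}\le1/H$. For each $2\le h\le H/2$ and state cube $i$, independently draw $\theta_{h,i}$. It is $0$ with probability $1/2$, and otherwise uniform on $\{1,\dots,m\}$. If $\theta_{h,i}=l\ne0$, add to $g_h$ the bump in the product of cube $i$ and $\mathcal A_l$.

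Let $x_{h,i,l}$ be the probability that the returned policy plays in $\mathcal A_l$ at step $h$, when the state is uniform on the concentric half-size subcube of cube $i$. Then $\sum_lx_{h,i,l}\le1$. Let $X\in[0,1]$ be the average over $(h,i)$ of
$$\mathbf 1\{\theta_{h,i}\ne0\}\,(1-x_{h,i,\theta_{h,i}}).$$
At each of these steps, the state lies in $\mathcal S^0$ with probability at least $1/20$ and is then uniform there. By (16), the suboptimality is at least $cH^2\Delta X$.

Fix $(h,i)$ and all other coordinates of $\theta$. Let $\mathbb P^l$ be the law of the interaction when $\theta_{h,i}=l$, and let $N_{h,i}$ count the queries at step $h$ in state cube $i$. The chain rule for relative entropy gives
$$\sum_{l\ge1}\mathrm{KL}(\mathbb P^0\|\mathbb P^l)\le2H\Delta^2\,\mathbb E^0N_{h,i}.$$
Under the prior, $\sum_i\mathbb E[N_{h,i}\mid\theta_{h,i}=0]\le2N$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E^lx_{h,i,l}$ over $l$, $i$ and the other coordinates is at most

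$$\frac1m+\sqrt{\frac{2H\Delta^2N}{nm}}.$$

If $N\le nm/(128H\Delta^2)$, this is below $1/4$. Then $\mathbb EX\ge3/8$, so $\mathbb P(X>1/8)\ge2/7>1/4$.

Choose $b$ so that $\Delta\asymp\epsilon/H^2$, with a sufficiently large constant. The condition $\epsilon\le c_0H$ makes this admissible. The algorithm then fails with probability above $1/4$ on some instance. Correctness therefore requires
$$N\ge c\,b^{-d}/(H\Delta^2)\ge cH^{-1}(H^2/\epsilon)^{q_2}.$$

**Step 3: The first transition.** Return to the baseline, and add a single bump of height $\Delta=b^\nu\le1/4$ to $g_1$. Its action cube $\mathcal A_l$ is chosen uniformly. Its state center $s$ is the initial state if $\mathcal S_1$ is a singleton, and otherwise the center of a uniformly chosen state cube of side $b$. There are $b^{-d_1}$ disjoint possibilities.

Their relative entropies from the baseline sum to at most $C\Delta^2N$. As in Step 2, the mean of $\pi_1(\mathcal A_l|s)$ is at most $1/m+C\sqrt{\Delta^2Nb^{d_1}}$. This is below $1/4$ if $N\le cb^{-d_1}\Delta^{-2}$. In that case $\pi_1(\mathcal A_l|s)\le1/2$ with probability at least $1/2$, and (16) gives suboptimality at least $H\Delta/40$ at $s$. Choosing $\Delta\asymp\epsilon/H$ with a large constant proves $N\ge c(H/\epsilon)^{q_1}$.

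**Step 4: The reward class.** Divide $\mathcal S$ into $n=b^{-d_s}$ cubes. Fix a nonzero smooth function $\psi$, compactly supported in the open unit cube, with $\int\psi=0$ and $|\psi|\le1/2$. Let $\psi_i$ be its copy on cube $i$, with the same height. Writing $a^{(1)}$ for the first coordinate of the action, define

$$P_h(s'|s,a)=1+a^{(1)}\sum_i\theta_{h,i}\psi_i(s'),$$

where the $\theta_{h,i}$ are independent uniform signs. Assumption 2 holds with a constant $B_0$.

Suppose $N\le n/2$. Let $I_h$ be the set of cubes containing no next state observed at step $h$, so that $|I_h|\ge n/2$. The likelihood of the data does not involve $\theta_{h,i}$ for $i\in I_h$. Given the data, these signs are therefore still independent and uniform.

Draw further independent signs $\xi_h$. Set $r_1=1/2$ and, for $h<H$,

$$r_{h+1}(s)=\frac12+b^{d_s/\kappa}\,\xi_h\sum_{i\in I_h}\theta_{h,i}\psi_i(s).$$

This reward lies in the Hölder ball. The data, the algorithm's randomness and $r$ are jointly independent of $\xi$.

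Transitions do not depend on the state, so $V_{h+1}^\star$ equals $r_{h+1}$ plus a constant. Moreover,
$$P_hr_{h+1}=\frac12+a^{(1)}\xi_hw_h,\qquad w_h=b^{d_s/\kappa}\,\frac{|I_h|}n\int\psi^2\ge c\,b^{d_s/\kappa}.$$
From any fixed initial state, the suboptimality of the returned policy is thus
$$\sum_{h<H}w_h\,\mathbb E_\pi\big|a_h^{(1)}-\mathbf 1\{\xi_h=1\}\big|.$$

Condition on the data, the algorithm's randomness, $r$ and the signs of the observed cubes. This fixes $\pi$ and all $w_h$, while $\xi$ remains uniform. The law of $a_h$ under $\pi$ then depends only on $\xi_1,\dots,\xi_{h-1}$, so the $h$-th summand has mean $w_h/2$. The suboptimality lies in $[0,\sum_hw_h]$, and hence exceeds $\frac14\sum_hw_h\ge cHb^{d_s/\kappa}$ with probability at least $1/3$.

Choose $b^{d_s/\kappa}\asymp\epsilon/H$, with a large constant. On some instance, with probability at least $1/3$, there is a reward in $\mathcal R$ for which the returned policy is not $\epsilon$-optimal. Correctness therefore requires $N>n/2\ge c(H/\epsilon)^\kappa$. ∎
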